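\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cay}{\mathrm{Cay}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Coloring binary-encoded circulant graphs\\ is NEXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every sufficiently large fixed $k$, deciding whether a circulant graph is $k$-colorable is NEXP-complete when its order and its jumps are written in binary. This holds already for degree $O(k)$. Thus the satisfiability of {\em Dependency Quantified Boolean Formulas} (DQBF) is equivalent to a classical graph problem whose input is a bounded number of integers. For the same $k$ and degree, our reduction shows that $k$-colorability is EXPSPACE-complete for binary-encoded integer distance graphs and undecidable for Cayley graphs of $\Z^2$. The same three results hold for deciding whether the translates of one finite set can be packed with a given density. In particular, there is a finite subset of $\Z^2$ whose optimal packing density is not attained by any periodic packing.
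\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean SAT owes its central place in NP to the many familiar problems that are equivalent to it. The corresponding problem for NEXP is the satisfiability of {\em dependency quantified boolean formulas} (DQBF)~\cite{PR79}. Chen, Huang, Lu and Tan~\cite{CHLT22} gave a general method, called {\em succinct projection}, for reducing problems in NEXP to DQBF. They applied it to colorability, Hamiltonian cycle, set packing and other problems.

The inputs of these combinatorial problems are described by boolean circuits~\cite{GW83,PY86}, so each instance carries an arbitrary program. Chen et al.\ recall the question, which they attribute to~\cite{PY86}, whether NEXP has a {\em bona fide} problem. The notion is informal, and some NEXP-hard problems without circuits are known, e.g., tiling a square with a fixed set of tiles~\cite{GI13} and reconstructing a graph from homomorphism counts~\cite{GGHF26}. It is natural to ask whether colorability itself stays NEXP-complete on a standard class of graphs whose description leaves no room for a circuit.

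We show that it does. The {\em circulant graph} with order $N$ and jumps $s_1,\ldots,s_d$ has vertex set $\Z_N$, and each $x$ is adjacent to $x\pm s_1,\ldots,x\pm s_d$. We prove that for every sufficiently large $k$ there is $d=O(k)$ such that $k$-colorability is NEXP-complete on input $N,s_1,\ldots,s_d$ in binary. For two jumps the chromatic number has an explicit description~\cite{Heu03}. Since $\mathrm{NP}\neq\mathrm{NEXP}$, no description that can be checked in polynomial time exists for large $d$.

The reduction also applies to infinite groups. Replacing $\Z_N$ by $\Z$ gives the {\em distance graphs} of Eggleton, Erd\H{o}s and Skilton~\cite{EES85}, whose chromatic number has been studied since 1985; see, e.g.,~\cite{Zhu02}. For large fixed $k$ and binary input, we show that their $k$-colorability is EXPSPACE-complete. So is the decision version of Motzkin's problem, which asks how dense a set of integers can be if it avoids given differences~\cite{CG73}. Over $\Z^2$ both problems are undecidable.

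These results extend to packing by translates of a single finite set. Bhattacharya~\cite{Bha20} proved that a finite set which {\em tiles} $\Z^2$ by translations also tiles it periodically, so that tiling is decidable. Greenfeld and Tao~\cite{GT24,GT23} showed that this fails in high dimension. For optimal {\em packings} we show that periodicity and decidability already fail in $\Z^2$.

To our knowledge, the strongest earlier lower bound for these coloring problems was NP-hardness. It was proved for circulant graphs by Codenotti, Gerace and Vigna~\cite{CGV98}, and for other Cayley graphs by Godsil and Rooney~\cite{GR17}. Higher lower bounds, including undecidability, are known for {\em periodic} graphs and formulas~\cite{Bur84,MHRS98}. There the repeated cell contains many kinds of vertices, from which one builds gadgets. In a Cayley graph all vertices look alike, and this is the main obstacle.

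Our idea is to store the information in a single color class. We choose the jumps so that an independent set has density at most $1/k$, and so that a set of density $1/k$ is essentially a slightly perturbed progression with step $k$. The perturbation of each term encodes a letter, and the jumps impose arbitrary local constraints on the letters. The perturbations are also chosen so that $k$ such sets fit together into a coloring. Encoding objects by numbers with distinct differences is an old device, used for circulant graphs in~\cite{CGV98}.

Our threshold for $k$ is enormous, and the sets that we pack need not be connected. With three colors and bounded degree the coloring problems are in P. We leave open the values between $4$ and the threshold.

Sect.~\ref{sec:prelim} contains the definitions. Sect.~\ref{sec:main} proves the result on circulant graphs. Sect.~\ref{sec:more} treats $\Z$, $\Z^2$ and packing, and Sect.~\ref{sec:three} treats three colors.

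\section{Preliminaries}
\label{sec:prelim}

We write $[q]$ for $\{0,\ldots,q-1\}$. Integers in the input are written in binary, and completeness refers to polynomial time many-one reductions. The only fact we need about DQBF is that its satisfiability problem is NEXP-complete~\cite{PR79,CHLT22}.

Throughout, $\Gamma$ is one of the groups $\Z_n$, $\Z$ and $\Z^2$. In $\Z^2$ we identify an integer $t$ with $(t,0)$. A {\em row} of $\Gamma$ is a coset of the subgroup generated by $1$. Thus $\Z_n$ and $\Z$ have a single row.

Let $S\subseteq\Gamma$ be finite with $S=-S$ and $0\notin S$. The graph $\Cay(\Gamma,S)$ has vertex set $\Gamma$, with $x$ and $y$ adjacent iff $x-y\in S$. Its degree is $|S|$. We denote its {\em independence ratio} by $\alpha(S)$. For $\Z_n$, this is the maximum size of an independent set divided by $n$. For $\Z^d$, it is the limit, as $W\to\infty$, of the maximum size of an independent subset of $[W]^d$ divided by $W^d$. The limit exists by subadditivity. If the graph is $k$-colorable, then $\alpha(S)\geq 1/k$.

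For a finite nonempty set $F\subseteq\Gamma$, let $S_F=(F-F)\setminus\{0\}$. The translates $u+F$, for $u\in U$, are pairwise disjoint iff $U$ is independent in $\Cay(\Gamma,S_F)$. The {\em packing density} of $F$ is therefore $\delta(F)=|F|\cdot\alpha(S_F)$.

Succinct projections express a certificate as a function that agrees with a circuit. We use a variant in which the circuit is replaced by a fixed relation and a few translations.

\begin{definition}
A {\em rule} is a relation $R\subseteq A^r$ over a finite alphabet $A$. A {\em solution} of $R$ over $\Gamma$ with {\em offsets} $h_1,\ldots,h_r\in\Gamma$ is a function $g:\Gamma\to A$ such that
\[
\big(g(x+h_1),\ldots,g(x+h_r)\big)\in R\quad\text{for every } x\in\Gamma.
\]
\end{definition}

We describe a rule by viewing $g$ as a tuple of functions, called {\em tracks}, and listing conditions that must hold at every $x$. The relation $R$ is the conjunction of these conditions. It never depends on the numerical values of the offsets. Solutions over $\Z_n$ are the same as solutions over $\Z$ with period $n$.

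\section{The NEXP-completeness of circulant coloring}
\label{sec:main}

\begin{theorem}
\label{thm:circulant}
There are constants $k_0$ and $c$ such that the following holds for every $k\geq k_0$. Given $N$ and $S\subseteq\Z_N$ with $|S|\leq ck$, it is NEXP-complete to decide whether $\Cay(\Z_N,S)$ is $k$-colorable. It is also NEXP-complete to decide whether $\alpha(S)\geq 1/k$.
\end{theorem}

For membership, one guesses the coloring or the independent set. The rest of this section proves hardness in two steps.

\subsection{The first step: Reduction from DQBF to a fixed rule}

We want to lay out a computation on $\Z$ in blocks of a prescribed exponential length, using a bounded number of offsets. We do so with a form of Ledrappier's three-dot rule~\cite{Led78}.

Let $M=2^m$ with $m\geq1$, and let $T=M+1$. The {\em $T$-ruler} has two tracks $u,v$ with values in $\Z_2$. Call $x$ a {\em mark} if $v(x)\neq v(x-1)$. The conditions are as follows.
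\begin{enumerate}[(R1)]
\item $v(x+T)\neq v(x)$.
\item If $x$ is a mark, then $u(x+MT)\neq u(x)$ and $u(x-1)=1$.
\item If $x$ is not a mark, then $u(x)=u(x-1)+u(x-1+T)$.
\end{enumerate}

\begin{lemma}
\label{lem:ruler}
In every solution of the $T$-ruler over $\Z$, the marks form one residue class modulo $T$. There is a solution with period $2MT$ whose marks are the multiples of $T$.
\end{lemma}
\begin{proof}
For $f:\Z\to\Z_2$, let $\Delta f(y)=f(y)+f(y+1)$. Since $M$ is a power of two, $\Delta^M f(y)=f(y)+f(y+M)$.

By (R1), the set of marks is nonempty and has period $T$. Let $x_0$ and $x_0+d$ be consecutive marks, so $d\leq T$. For $i\in[d]$ put $f_i(y)=u(x_0+i+Ty)$. By (R3), $f_i=\Delta^i f_0$. By (R2), both $\Delta^Mf_0$ and $f_{d-1}$ are constantly $1$. Hence $\Delta^df_0=0$ while $\Delta^Mf_0\neq0$. So $d>M$, that is, $d=T$.

For the second claim, take $v(x)=\lfloor x/T\rfloor\bmod 2$ and $f_0(y)=\lfloor y/M\rfloor\bmod 2$, and let $u(i+Ty)=\Delta^if_0(y)$ for $i\in[T]$.
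\end{proof}

Next we add a computation, in the style of the Cook-Levin reduction. Let $\cM$ be a nondeterministic 1-tape Turing machine. For an integer $a\geq1$, {\em input $a$} means that cell $0$ holds an endmarker and the head, cell $a$ holds the symbol $1$, and all other cells are blank. We write a configuration as a string in which the scanned cell holds the transition that is about to be executed. A transition includes the current state and the scanned symbol.

The rule $R_{\cM}$ consists of the $T$-ruler, a boolean track $s$, and a track $\tau$ whose values are tape symbols and transitions. A {\em block} is an interval that starts at a mark and ends just before the next one. The additional conditions are as follows.
\begin{enumerate}[(M1)]
\item If $x$ is not a mark, then $s(x)=s(x-1)$.
\item Suppose $s(x)=1$. If $x$ is a mark, then $\tau(x)$ is a transition from the initial state on the endmarker. Otherwise $\tau(x)$ is the symbol $1$ if $x-a$ is a mark, and blank if it is not.
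\item Suppose $s(x)=0$. If $\tau(x-T)$ is a transition, then $\tau(x)$ is the symbol it writes. If $\tau(x-T)$ is a tape symbol $\sigma$, and a neighbor of $x-T$ in the same block holds a transition that moves the head to $x-T$ in state $p$, then $\tau(x)$ is a transition from $p$ on $\sigma$. In all other cases $\tau(x)=\tau(x-T)$.
\end{enumerate}
Call a block a {\em reset} if $s=1$ on it. Suppose that $a<T$ and that on input $a$ no run of $\cM$ leaves the cells $[T]$. Then (M2) says that each reset holds an initial configuration. By induction, (M3) says that each later block that is not a reset holds a successor of the configuration in the block before it. This gives the following fact.
\begin{quote}
$(\dagger)$ If the marks are fixed and exactly every $B$-th block is a reset, then a suitable track $\tau$ exists iff $\cM$ has a run of at least $B$ steps on input $a$. In that case $\tau$ can be chosen with period $BT$.
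\end{quote}

\begin{lemma}
\label{lem:nexp}
There is a rule $R$ such that from a DQBF $\Psi$ one can compute, in polynomial time, an integer $n\geq5$ and offsets with the following property: $\Psi$ is satisfiable iff $R$ has a solution over $\Z_n$ with these offsets.
\end{lemma}
\begin{proof}
Let $w$ be the binary encoding of $\Psi$, and let $a$ be the integer with binary representation $1w$. The machine $\cM$ recovers $w$ by counting cells and runs a nondeterministic exponential time algorithm for DQBF. It halts if the algorithm rejects, and it loops in bounded space if the algorithm accepts. There is a polynomial $p$ such that, for $m=p(|w|)$:
\begin{itemize}
\item $a<2^m$, and no run leaves the cells $[2^m]$;
\item if $\Psi$ is satisfiable, there is an infinite run;
\item otherwise every run has fewer than $2^m$ steps.
\end{itemize}

Let $T=2^m+1$ and $T'=2^{3m}+1$. Then $T'=BT$, where $B=2^{2m}-2^m+1\geq2^m$. The rule $R$ extends $R_{\cM}$ by a $T'$-ruler and two conditions. First, every mark of the $T'$-ruler is a mark of the $T$-ruler. Second, at a mark $x$ of the $T$-ruler, $s(x)=1$ iff $x$ is a mark of the $T'$-ruler. By Lemma~\ref{lem:ruler}, exactly every $B$-th block is a reset.

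Let $n=2^{3m+1}T'$. This is a common multiple of the periods given by Lemma~\ref{lem:ruler} for the two rulers, and of $BT$. The claim follows from $(\dagger)$.
\end{proof}

\subsection{The second step: Reduction from rules to colorings}

This step works for all three kinds of groups. For $k\geq1$, let $\wh\Gamma$ be $\Z_{kn}$, $\Z$ or $\Z^2$ when $\Gamma$ is $\Z_n$, $\Z$ or $\Z^2$, respectively. For $x\in\Gamma$ define $\wh x\in\wh\Gamma$ by $\wh x=kx$ in the first two cases and $\wh x=(kx_1,x_2)$ in the third. Every element of $\wh\Gamma$ is uniquely of the form $\wh x+i$ with $i\in[k]$.

\begin{theorem}
\label{thm:sim}
For every rule $R\subseteq A^r$ there are constants $k_R$ and $q$ such that the following holds for every fixed $k\geq k_R$. Given $\Gamma$ (with $n\geq 5$ if $\Gamma=\Z_n$) and offsets $h_1,\ldots,h_r\in\Gamma$, one can compute in polynomial time a set $S\subseteq\wh\Gamma$ with $|S|\leq2qk$ and $\alpha(S)\leq1/k$ for which the following are equivalent.
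\begin{enumerate}[(a)]
\item $R$ has a solution over $\Gamma$ with offsets $h_1,\ldots,h_r$.
\item $\Cay(\wh\Gamma,S)$ is $k$-colorable.
\item $\alpha(S)=1/k$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:nexp} and Theorem~\ref{thm:sim} together give Theorem~\ref{thm:circulant}.

\paragraph*{Labels}
Let $H_0$ consist of $\pm h_1,\ldots,\pm h_r$ and $\pm1$, together with $\pm(0,1)$ if $\Gamma=\Z^2$. Let
\[
H=\{h+i : h\in H_0,\ -3\leq i\leq3\}\setminus\{0\}.
\]
Then $H=-H$, the set $H$ contains $1,2,3,4$, and $|H|<q$ for $q=14r+29$.

A {\em label} is a tuple $(b_0,b_1,\ldots,b_r,\kappa)\in A^{r+1}\times[q]$ such that $(b_1,\ldots,b_r)\in R$ and $b_i=b_0$ whenever $h_i=0$. For $h\in H$, let $E_h$ be the set of pairs of labels $(b_0,\ldots,b_r,\kappa)$ and $(b'_0,\ldots,b'_r,\kappa')$ such that:
\begin{itemize}
\item $\kappa\neq\kappa'$;
\item $b_i=b'_0$ for every $i\geq1$ with $h_i=h$;
\item $b'_i=b_0$ for every $i\geq1$ with $h_i=-h$.
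\end{itemize}
Each $E_h$ is irreflexive, and $E_{-h}$ is its converse. A {\em labeling} is a map $\ell$ from $\Gamma$ to labels with $(\ell(x),\ell(x+h))\in E_h$ for all $x\in\Gamma$ and $h\in H$.

A labeling exists iff (a) holds. Indeed, the entries $b_0$ of a labeling form a solution. Conversely, given a solution $g$, take a greedy proper coloring $\kappa$ of $\Cay(\Gamma,H)$ with $q$ colors, and let
\[
\ell(x)=\big(g(x),g(x+h_1),\ldots,g(x+h_r),\kappa(x)\big).
\]

\paragraph*{Perturbations}
We number the labels by integers $j<J$, where $J=q|A|^{r+1}$. Put $\rho=10^J$ and $k_R=100\rho$. Let
\[
C=\{1,-2,-3\},\quad P_j=10^j\cdot C,\quad P=\bigcup\nolimits_j P_j.
\]
We will use that $C$ and $-C$ are disjoint. Every element of $P$ has absolute value less than $\rho/2$. Let $D$ be the set of all $p'-p$ with $p\in P_j$, $p'\in P_{j'}$ and $j\neq j'$.

If $\sum_j d_j10^j=0$ and all $|d_j|\leq9$, then all $d_j$ vanish. So an element of $D$ has a unique {\em digit vector} $(d_j)_j$ with entries in $\{-3,\ldots,3\}$. This vector has exactly two nonzero entries: one in $C$ at position $j'$, and one in $-C$ at position $j$. In particular, an element of $D$ determines $p$ and $p'$.

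The next lemma is in the spirit of Deza's theorem that large equidistant codes are sunflowers~\cite{Dez73}.

\begin{lemma}
\label{lem:center}
Let $v_0,\ldots,v_l$, with $l\geq4$, be integers whose pairwise differences lie in $D$.
\begin{enumerate}[(i)]
\item There are an integer $z$ and a sign $\varepsilon\in\{1,-1\}$ such that $v_i\in z+\varepsilon P$ for all $i$.
\item If three of the $v_i$ lie in $z'+\varepsilon'P$, where $\varepsilon'\in\{1,-1\}$, then $z'=z$ and $\varepsilon'=\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $w_0=0$, and for $i\geq1$ let $w_i$ be the digit vector of $v_i-v_0$. For $i\neq i'$, the digit vector of $v_i-v_{i'}$ equals $w_i-w_{i'}$, since the two have the same value and differ by at most $9$ in each entry. So $w_i-w_{i'}$ has exactly two nonzero entries.

Consider two of $w_1,\ldots,w_l$. If they have the same support, they differ at both of its positions. Otherwise their supports share exactly one position, and they agree there.

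Suppose that two of them have the same support. A third vector with a different support would agree with both at one position, which is impossible. So all the supports are equal. At one position, $w_0,\ldots,w_l$ then take at least five distinct values that are pairwise at distance at most $3$. This is impossible too.

Hence the supports are at least four distinct, pairwise intersecting pairs. Such pairs have a common position, and $w_1,\ldots,w_l$ have the same entry there. Let $w$ be the vector with this entry at that position and zeros elsewhere. Each of $w_0-w,\ldots,w_l-w$ has a single nonzero entry, and these occur at distinct positions. Every $w_i-w_{i'}$ has one entry in $C$ and one in $-C$. So the single entries lie all in $C$ or all in $-C$. Take $z$ to be $v_0$ plus the value of $w$.

(ii) Say the three are $v_0,v_1,v_2$. Put $p_i=v_i-z$ and $p'_i=v_i-z'$. Each of these numbers has one nonzero digit, and the positions of $p_0,p_1,p_2$ are distinct. For $i=1,2$, the equation $p_0-p_i=p'_0-p'_i$ holds digit by digit, because at each position the two sides differ by at most $9$. So $p'_0$ and $p'_i$ occupy the two positions of $p_0$ and $p_i$. Only the position of $p_0$ occurs for both values of $i$. Hence $p'_0=p_0$, which gives $z'=z$ and $\varepsilon'=\varepsilon$.
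\end{proof}

\paragraph*{The graph}
The set $S$ is produced by Algorithm~1.

\begin{center}
\begin{tabular}{|p{0.44\textwidth}|}
\hline
\multicolumn{1}{|c|}{\bf Algorithm~1: From a rule to a Cayley graph}\\
\hline\hline
{\bf Input:} The group $\Gamma$ and offsets $h_1,\ldots,h_r$.\\
{\footnotesize 1:} Compute $H$, the labels and the relations $E_h$.\\
{\footnotesize 2:} Let $D_0=\{0\}$, and for $h\in H$ let\\
\quad $D_h=\{p'-p : p\in P_j,\ p'\in P_{j'},\ (j,j')\in E_h\}$.\\
{\footnotesize 3:} Output the set\\
\quad $S=\{\wh h+t : h\in H\cup\{0\},\ |t|\leq k-\rho,\ t\notin D_h\}$.\\
\hline
\end{tabular}
\end{center}

We have $S=-S$, $0\notin S$ and $|S|\leq2qk$. Also $D_h\subseteq D$ for $h\in H$, since $E_h$ is irreflexive. By construction, any two elements $u,u'$ of an independent set have the following property.
\begin{quote}
$(*)$ If $u'-u=\wh h+t$ with $h\in H\cup\{0\}$ and $|t|\leq k-\rho$, then $t\in D_h$. In particular $|t|<\rho$.
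\end{quote}

\paragraph*{From a solution to a coloring}
We show that (a) implies (b). For every label $j$ there is a permutation $\pi_j$ of $[k]$ with $\pi_j(i)-i\in P_j$ for all $i$. To see this, split $[k]$ into its residue classes modulo $10^j$. Each class is a progression with at least six terms, so it can be cut into pieces of three or four consecutive terms. Let $\pi_j$ send each term to the next one in its piece, and the last term of a piece to the first.

Given a labeling $\ell$, we color
\begin{equation}
\label{eq:color}
\wh x+\pi_{\ell(x)}(i)\quad\text{with color } i,
\end{equation}
for all $x\in\Gamma$ and $i\in[k]$. Every vertex gets exactly one color. Two distinct vertices of the same color differ by $\wh y+t$, where $y\neq0$ and $|t|<\rho$, and where $t\in D_y$ if $y\in H$. Suppose this difference equals $\wh h+t'$ as in Step~3. Then $|t-t'|<k$, so $y=h$ and $t=t'$. This contradicts $t'\notin D_h$. Hence the coloring is proper.

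\paragraph*{The density of independent sets}
We show that $\alpha(S)\leq1/k$. Note that (b) then implies (c).

Let $U$ be independent. We regard each row of $U$ as a subset of $\Z$, which is periodic if $\wh\Gamma$ is finite. Consider the gap $d$ between two consecutive elements of a row. By $(*)$ with $h=0$ and $h=1$, the gap is either {\em short}, meaning $|d-k|<\rho$, or {\em long}, meaning $d>2k-\rho$. A {\em run} is a maximal sequence of consecutive elements $u_i$ separated by short gaps.

Within a run, let $0<i'-i\leq4$. Then $u_{i'}-u_i-k(i'-i)$ has absolute value less than $4\rho$, so by $(*)$ it lies in $D$. Thus Lemma~\ref{lem:center} applies to any five consecutive numbers $u_i-ki$. By part (ii), consecutive windows give the same $z$ and $\varepsilon$. So in a run with at least five elements,
\[
u_i\in z+ki+\varepsilon P\quad\text{for all } i.
\]
We call $z+ki$ the {\em center} of $u_i$ and $\varepsilon$ its {\em sign}. Both are determined by $u_i$ and its nearby elements, so they make sense in $\Z_{kn}$ too. It follows that in every run, whatever its length,
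\begin{equation}
\label{eq:run}
u_{i'}-u_i\geq k(i'-i)-3\rho\quad\text{for } i\leq i'.
\end{equation}

Call $y\in\wh\Gamma$ a {\em hole} if none of $y,y+1,\ldots,y+k+\rho-1$ is in $U$. A short gap contains no holes. A long gap $d$ contains $d-k-\rho\geq4\rho$ holes, so $d-k-3\rho$ is at least half its number of holes.

We claim that if $W$ consecutive positions of a row contain $\nu$ elements of $U$ and $\eta$ holes, then
\begin{equation}
\label{eq:density}
k\nu+\eta/2\leq W+2k.
\end{equation}
This is clear if $\nu=0$. Otherwise, let $W'$ be the distance between the first and the last of these elements, and let $\eta'$ be the number of holes between them. Summing (\ref{eq:run}) over the runs and adding the long gaps $d$ gives
\begin{align*}
W' &\geq k(\nu-1)-3\rho+\sum\nolimits_d(d-k-3\rho)\\
&\geq k(\nu-1)-3\rho+\eta'/2.
\end{align*}
Since $\eta-\eta'\leq W-W'$, we get (\ref{eq:density}). Letting $W\to\infty$ gives $\alpha(S)\leq1/k$.

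\paragraph*{From a dense independent set to a solution}
It remains to show that (c) implies (a). Assume (c). We first find an independent set $U$ without holes.

If $\wh\Gamma$ is finite, take a maximum independent set. By (\ref{eq:density}) its holes have density zero. They form a periodic set, so there are none. If $\wh\Gamma=\Z^d$, take a maximum independent subset of $[W]^d$. By (\ref{eq:density}) it has $o(W^d)$ holes in $[W]^d$. So for large $W$ it has arbitrarily large boxes without holes. Translate these boxes so that they are centered at the origin, and let $U$ be the limit of a pointwise convergent subsequence.

Every row of $U$ is now a single run, infinite in both directions. So every element of $U$ has a center and a sign. We claim the following.
\begin{quote}
If $u\in U$ has center $z$ and $h\in H_0$, then some $u'\in U$ has center $z+\wh h$ and the same sign as $u$.
\end{quote}
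This is clear if $h\in\{-2,\ldots,2\}$. Otherwise $h+i\in H$ whenever $|i|\leq2$. Since there are no holes, some $u'\in U$ satisfies $u'-u=\wh h+t$ with $|t|\leq(k+\rho)/2$. By $(*)$, $|t|<\rho$.

Let $u_0,u_1,u_2$ be $u$ and its next two elements in its run, and define $u'_0,u'_1,u'_2$ likewise from $u'$. For $i\in[3]$, consider the integers
\[
v_i=(u_i-u)-ki,\qquad v'_i=t+(u'_i-u')-ki.
\]
Their absolute values are less than $2\rho$, and
\[
u'_{i'}-u_i=\wh{h+i'-i}+(v'_{i'}-v_i).
\]
By $(*)$, $v'_{i'}-v_i\in D$ for all $i,i'$. The differences within each triple lie in $D$ as well. So Lemma~\ref{lem:center} applies to all six integers. Let $z'$ be the center of $u'$. Applying part (ii) to each triple shows that $u$ and $u'$ have the same sign and that $z-u=t+(z'-u')$. Hence $z'=z+\wh h$, which proves the claim.

Replacing $U$ by $-U$ reverses all signs. So after a reflection and a translation, we may assume that some element has center $0$ and sign $+1$. The set $H_0$ is symmetric and generates $\Gamma$. By the claim, for every $x\in\Gamma$ there is $p_x\in P$ with $\wh x+p_x\in U$. Let $\ell(x)$ be the label with $p_x\in P_{\ell(x)}$.

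For $h\in H$, property $(*)$ gives $p_{x+h}-p_x\in D_h$. This difference has two nonzero digits, so $\ell(x)\neq\ell(x+h)$, and it determines $p_x$ and $p_{x+h}$. Hence $(\ell(x),\ell(x+h))\in E_h$. Thus $\ell$ is a labeling and (a) holds. This proves Theorem~\ref{thm:sim}.

\section{Some further reductions}
\label{sec:more}

In this section we apply Theorem~\ref{thm:sim} to two more rules, and then to packing. We enlarge the constants $k_0$ and $c$ as needed.

\begin{theorem}
\label{thm:infinite}
For every $k\geq k_0$, consider the two problems of deciding, given $S$ with $|S|\leq ck$, whether $\Cay(\Gamma,S)$ is $k$-colorable and whether $\alpha(S)\geq1/k$. Both are EXPSPACE-complete for $\Gamma=\Z$, and both are undecidable for $\Gamma=\Z^2$.
\end{theorem}

\paragraph*{Reduction to distance graphs}
We start with membership in EXPSPACE. Let $w=\max S$. Consider the digraph whose nodes are the proper $k$-colorings of $[w]$, in which each proper $k$-coloring of $[w+1]$ gives an edge from its first $w$ colors to its last $w$ colors. The distance graph is $k$-colorable iff this digraph has a cycle. Similarly, $\alpha(S)$ is the maximum mean weight of a simple cycle in the corresponding digraph of independent sets, where an edge has weight $1$ if its last position is occupied and weight $0$ otherwise. In both cases the cycle can be guessed node by node in space $O(w)$, and Savitch's theorem applies.

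For hardness, let $L$ be an EXPSPACE-complete language. Given a word, define $a$, $\cM$ and $m$ as in Lemma~\ref{lem:nexp}, with $L$ in place of DQBF. The only change is that, for a word outside $L$, the machine halts in fewer than $2^{2^m}$ steps. Let $T=2^m+1$. We extend $R_{\cM}$ by two tracks $\beta,\gamma$ with values in $\Z_2$ and the following conditions.
\begin{enumerate}[(C1)]
\item If $x$ is a mark, then $\gamma(x)=1$ and $s(x)=\beta(x-1)\gamma(x-1)$.
\item If $x$ is not a mark, then $\gamma(x)=\beta(x-1)\gamma(x-1)$.
\item $\beta(x+T)=\beta(x)+\gamma(x)$.
\end{enumerate}
The track $\beta$ holds a $T$-bit number in each block, and $\gamma$ holds the carries for adding one to it. The conditions say that the number increases by one modulo $2^T$ from block to block, and that a reset occurs exactly after an overflow. So every $2^T$-th block is a reset. By $(\dagger)$, the rule has a solution over $\Z$ iff the word is in $L$. Now apply Theorem~\ref{thm:sim}.

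\paragraph*{Reduction to Cayley graphs of $\Z^2$}
We use the following theorem of Durand, Romashchenko and Shen~\cite{DRS12} and of Aubrun and Sablik~\cite{AS13}. Let $\mathcal W$ be a recursively enumerable set of binary words, and let $X\subseteq\{0,1\}^{\Z}$ be the set of sequences with no factor in $\mathcal W$. Then there are a rule over some alphabet $A$, fixed offsets in $\Z^2$ and a map $\pi:A\to\{0,1\}$ with the following property. The images under $\pi$ of the solutions are exactly the maps $(x_1,x_2)\mapsto\xi(x_1)$ with $\xi\in X$.

Let $\mathcal W$ consist of the words $10^{2^m}1$ such that the $m$-th Turing machine halts on the empty input. Extend the resulting rule by a $T$-ruler along the rows, and require that $\pi$ gives $1$ exactly at the marks. Let $T=2^m+1$. By Lemma~\ref{lem:ruler}, there is a solution iff the periodic sequence with period $10^{2^m}$ lies in $X$. This holds iff the $m$-th machine does not halt. Applying Theorem~\ref{thm:sim} completes the proof of Theorem~\ref{thm:infinite}.

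\paragraph*{Reduction to packing}
The sets $S$ above can be replaced by difference sets.

\begin{lemma}
\label{lem:tile}
After increasing $k_R$, one can also compute in polynomial time a set $F\subseteq\wh\Gamma$ with $|F|\leq3qk$ such that $\alpha(S_F)\leq1/k$ and the equivalence in Theorem~\ref{thm:sim} holds with $S_F$ in place of $S$.
\end{lemma}
\begin{proof}
The {\em residue} of $\wh x+i$ is $i\in\Z_k$. Call two elements {\em close} if their residues are at cyclic distance less than $\rho$. A pair of distinct elements is {\em bad} if they are close and their difference is not in $S$.

It suffices to find $F$ that contains no bad pair and satisfies $S\subseteq S_F$. Indeed, $S\subseteq S_F$ gives $\alpha(S_F)\leq\alpha(S)$. Moreover, two distinct vertices of the same color in (\ref{eq:color}) form a bad pair. Being bad depends only on the difference, so that coloring remains proper for $S_F$.

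Let $Y=\{\wh h+t : h\in H\cup\{0\},\ -k\leq t<2k\}$. It has at most $3q$ elements of each residue. It contains $i$ and $i+s$ for all $i\in[k]$ and $s\in S$. Select each element of $Y$ independently with probability $1/2$. Let $F$ consist of the selected elements that do not form a bad pair with another selected element.

Fix $s\in S$. For $i\in[k]$, consider the event that, among the elements of $Y$ close to $i$ or to $i+s$, exactly $i$ and $i+s$ are selected. It has probability at least $2^{-12\rho q}$. It implies $i,i+s\in F$, and hence $s\in S_F$. The events for $i$ and $i'$ concern disjoint sets of elements, unless $i'-i$ is at cyclic distance less than $2\rho$ from the residue of $0$, $s$ or $-s$. So we can greedily choose at least $k/(12\rho)$ mutually independent events. Therefore
\[
\Pr[S\not\subseteq S_F]\leq 2qk\,\big(1-2^{-12\rho q}\big)^{k/(12\rho)}.
\]
This is less than $1$ once $k$ is large in terms of $R$. Since $|Y|\leq3qk$ is bounded, a suitable $F$ is found by exhaustive search.
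\end{proof}

We apply Lemma~\ref{lem:tile} to our three rules. The upper bounds for $\alpha$ proved above hold for any degree, so we obtain the following.

\begin{theorem}
\label{thm:packing}
For every $k\geq k_0$, consider the problem of deciding, given $F\subseteq\Gamma$ with $1\leq|F|\leq ck$, whether $\delta(F)\geq|F|/k$. It is NEXP-complete for $\Gamma=\Z_N$ with $N$ part of the input, EXPSPACE-complete for $\Gamma=\Z$, and undecidable for $\Gamma=\Z^2$.
\end{theorem}

Call a packing or a coloring of $\Z^2$ {\em periodic} if it is invariant under a subgroup of finite index.

\begin{corollary}
For every $k\geq k_0$ there is a finite set $F\subseteq\Z^2$ such that $\delta(F)=|F|/k$, but every periodic packing by translates of $F$ has smaller density. The graph $\Cay(\Z^2,S_F)$ has chromatic number $k$ but no periodic proper $k$-coloring.
\end{corollary}
\begin{proof}
Let $F_m$ be the set that our reduction produces for the $m$-th machine. Then $\delta(F_m)\leq|F_m|/k$, with equality iff the machine does not halt. The existence of a periodic packing of density $|F_m|/k$ is a recursively enumerable property of $m$, whereas non-halting is not. So for some non-halting machine there is no such packing. Take $F=F_m$ for this machine. The graph is $k$-colorable and $\alpha(S_F)=1/k$, so its chromatic number is $k$. A periodic $k$-coloring would have a color class of density at least $1/k$, which would give a periodic optimal packing.
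\end{proof}

\section{The case of three colors}
\label{sec:three}

Succinct colorability is NEXP-complete already with three colors~\cite{PY86}. For our graphs more colors are necessary. The proof below is the standard height function argument, which we do not claim as new; see~\cite{KS24} for related arguments on abelian Cayley graphs.

\begin{proposition}
For $\Gamma=\Z_N$, $\Z$ or $\Z^2$, deciding whether $\Cay(\Gamma,S)$ is $3$-colorable is in NP. It is in P when $|S|$ is bounded.
\end{proposition}
\begin{proof}
Let $S=\{\pm s_1,\ldots,\pm s_d\}$, and let $\Lambda$ be the lattice of all $\lambda\in\Z^d$ with $\sum_i\lambda_is_i=0$. We show that the graph is $3$-colorable iff some $\theta\in[\frac13,\frac23]^d$ satisfies $\theta\cdot\lambda\in\Z$ for all $\lambda\in\Lambda$. A basis of $\Lambda$ can be computed in polynomial time, so this condition is a mixed integer linear program with at most $d$ integer variables. Feasibility is in NP, and it is in P for bounded $d$~\cite{Len83}.

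Given such a $\theta$, the assignment $s_i\mapsto\theta_i$ extends to a homomorphism from the subgroup generated by $S$ to $\mathbb R/\Z$. Color each element by the half-open third of the circle that contains its image. Translate this coloring to the other cosets.

Conversely, take a proper coloring with colors in $\Z_3$, and pull it back to the grid $\Z^d$ along $z\mapsto\sum_iz_is_i$. Give each directed grid edge the value $1$ or $-1$ that is congruent to its change of color. The sum around a unit square is even, divisible by $3$, and at most $4$ in absolute value, so it is $0$. Hence the values are the increments of a function $f:\Z^d\to\Z$.

For $\lambda\in\Lambda$, the increments are invariant under translation by $\lambda$. So $f(z+\lambda)-f(z)$ is a constant $c_\lambda$. It is divisible by $3$ and has the parity of $\sum_i\lambda_i$. Let $\mu_i\in[-1,1]$ be the limit of the average increment in direction $i$ over $[W]^d$, along a subsequence on which all $d$ averages converge. Averaging gives $\mu\cdot\lambda=c_\lambda$. Put $\theta_i=\frac12+\frac{\mu_i}6$. Then $\theta\cdot\lambda=(3\sum_i\lambda_i+c_\lambda)/6$, which is an integer.
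\end{proof}

\end{document}
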